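# Optimal Primal-Dual Rates for Switching Subgradient Methods When Only the Lagrangian Is Strongly Convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grimmer and Li proved an $O(1/T)$ primal-dual rate for the stochastic switching proximal subgradient method when the objective and every constraint are strongly convex and grow at most quadratically. We show that, under a new stepsize rule, strong convexity is needed only in the Lagrangian at the optimal multipliers, and growth may be arbitrary. Let $L_s$ and $\mu_s\ge0$ be the local subgradient bound and the strong convexity modulus of the $s$th function. If the multiplier $u$ is unique, the primal-dual gap is at most $(2+o(1))(\sum_s u_sL_s)^2/(T\sum_s u_s\mu_s)$, where $u_0=1$. The method needs no information about $u$, uses one subgradient per iteration, and returns a point satisfying the constraints exactly. Global behavior enters only through an explicit delay, which is polynomial in the problem parameters under quadratic growth. For every choice of $L_s$, $\mu_s$ and $u_s$, we prove that no deterministic first-order method improves this rate by more than a factor of two.

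## 1 Introduction

Polyak's switching subgradient method [1] is among the oldest ways to handle functional constraints. It steps on the objective when the current point is feasible and on a violated constraint otherwise. We study how quickly such a method can find and certify a solution of

$$
p_\star=\min\{f_0(x)+r(x)\ :\ f_s(x)\le0,\ s=1,\dots,m\}. \tag{1.1}
$$

Each $f_s:\mathbb R^n\to\mathbb R$ is $\mu_s$-strongly convex for a known $\mu_s\ge0$, possibly zero. The function $r$ is proper, closed and convex, with a computable proximal operator.

Grimmer and Li [2] treated the case $\mu_0=\dots=\mu_m=\mu>0$. They showed that the method implicitly builds a lower model of the problem. Their main result [2, Theorem 3.2] controls the sum of a primal gap, a dual gap and a squared distance to the solution. For exact subgradients and stepsizes $2/(\mu(k+2))$, the resulting bound is

$$
(1+o(1))\Big(1+\frac{2\Delta_{\rm SL}}{\tau_{\rm SL}}\Big)\Big(\frac{4\hat L_0^2}{\mu T}+\frac{2C_0}{T^2}\Big). \tag{1.2}
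$$

Here $\tau_{\rm SL}$ is the margin of a Slater point, and $\Delta_{\rm SL}$ is at least that point's suboptimality. The constants $\hat L_0,\hat L_1$ describe a quadratic growth condition. The term $C_0$ can be exponential in $\hat L_1/\mu$, unless the stepsizes are retuned using $\hat L_1$. A single affine constraint, or a linear objective, puts a problem outside this theory.

We remove the requirement of a common modulus and the restriction on growth, and we find the correct dependence on the constraints. A special case shows the idea.

**A Simple Setting: One Constraint and Exact Subgradients.** The usual stepsizes fail when a constraint is merely convex. For $a>0$, consider minimizing $ay+\frac12(y^2+z^2)$ subject to $-y\le0$. The multiplier is $a$. Start at $(-1,1)$ and use stepsizes $\alpha_k=\theta/(k+\theta)$, with any fixed $\theta>0$.

Then $y_1=0$, and $y_k\ge-a$ from then on. Summing the updates of $y$ gives

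$$
(1+a)\sum_{k<T,\ y_k\ge0}\alpha_k\le\sum_{k<T}\alpha_k+a=\theta\log T+O(1).
$$

The coordinate $z$ shrinks only on objective steps, each time by the factor $1-\alpha_k$. Hence $z_T\ge cT^{-\theta/(1+a)}$ for some $c>0$. Every feasible average of the first $T$ iterates therefore has error $\Omega(T^{-2\theta/(1+a)})$, which is arbitrarily slow for large $a$.

The remedy is to set the stepsize from the curvature that the lower model has actually accumulated. Suppose $r=0$, $m=1$, and the multiplier $u_1$ is unique, with $\mu_0+u_1\mu_1>0$. Let $L_0,L_1$ bound the subgradients on any small ball around the solution. Our method produces a feasible average $\bar x_T$ and a computable lower bound $d_T\le p_\star$ such that

$$
\underbrace{f_0(\bar x_T)-p_\star}_{\text{primal error}}+\underbrace{p_\star-d_T}_{\text{dual error}}\le(2+o(1))\frac{(L_0+u_1L_1)^2}{(\mu_0+u_1\mu_1)T}. \tag{1.3}
$$

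This is the usual guarantee for minimizing $f_0+u_1f_1$ directly, although $u_1$ is unknown.

### 1.1 Our Contributions

- **Primal-Dual Rates from Lagrangian Curvature.** Theorem 3.3 proves a nonasymptotic form of (1.3) for the general problem (1.1) with stochastic subgradients. It covers strongly convex objectives with merely convex constraints, and merely convex objectives with binding strongly convex constraints. In the setting of [2], it replaces the Slater factor in (1.2) by the norm of the multipliers, which is never larger and can be smaller by an arbitrary factor.

- **Arbitrary Growth without Early Divergence.** The leading constant depends only on subgradients near the solution. The iterates stay in an explicit ball, and the exponential constant $C_0$ disappears.

- **Stopping Criteria Valid under Noise.** Proposition 3.4 turns the stochastic model into a lower confidence bound on $p_\star$ that holds at all times and requires only second moments.

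- **Matching Lower Bounds.** Theorem 4.1 shows that the leading term is optimal within a factor of two for every prescribed collection of multipliers, moduli and subgradient bounds.

**Outline.** Section 2 defines the method, reviews earlier work and states the assumptions. Section 3 proves the dual description and the convergence guarantees. Section 4 proves the lower bound.

## 2 Preliminaries and Algorithm Definitions

Norms are Euclidean unless marked otherwise. Fix a closed convex set $X\supseteq\operatorname{dom}r$ onto which we can project, and a starting point $x_0\in X$. The choice $X=\mathbb R^n$ is allowed.

Call $x\in X$ *feasible* if $f_s(x)\le0$ for all $s\ge1$. Set $s_k=0$ if $x_k$ is feasible, and otherwise let $s_k$ index any violated constraint. The oracle then draws an independent sample and returns $g_k$ with $\mathbb E_kg_k\in\partial f_{s_k}(x_k)$. Here $\mathbb E_k$ conditions on everything before this draw. Write $\zeta_k=g_k-\mathbb E_kg_k$. As in [2], function values are exact.

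**The Primal Method.** Let $r_k=r$ if $s_k=0$, and let $r_k$ be the indicator function of $X$ otherwise. The iteration is

$$
x_{k+1}=\operatorname*{argmin}_y\Big\{\langle g_k,y\rangle+r_k(y)+\frac1{2\alpha_k}\|y-x_k\|^2\Big\}. \tag{2.1}
$$

For $X=\mathbb R^n$, this is the iteration studied in [2].

**The Dual Method.** Take weights $\lambda_k>0$ and regularization parameters $W_0>0$ and $b_k\ge0$. The dual method maintains $\Phi_k=M_k+P_k$, where $M_0=0$ and

$$
P_k(y)=\frac{W_0}2\|y-x_0\|^2+\sum_{i<k}\frac{b_i}2\|y-x_i\|^2 .
$$

With $q_k(y)=f_{s_k}(x_k)+\langle g_k,y-x_k\rangle+\frac{\mu_{s_k}}2\|y-x_k\|^2$, it sets

$$
\begin{aligned}
x_{k+1}&=\operatorname*{argmin}_y\Big\{\Phi_k(y)+\lambda_k\big(q_k(y)+r_k(y)\big)+\frac{b_k}2\|y-x_k\|^2\Big\},\\
M_{k+1}(y)&=M_k(y)+\lambda_k\big(q_k(y)+r_k(x_{k+1})+\langle n_{k+1},y-x_{k+1}\rangle\big).
\end{aligned} \tag{2.2}
$$

Here $n_{k+1}\in\partial r_k(x_{k+1})$ is the subgradient in the optimality condition of the first line. We use the same symbol for the iterates of both methods, since Theorem 3.1 shows that they coincide.

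For $u=(u_0,\dots,u_m)\ge0$ and $y\in\operatorname{dom}r$, define

$$
\mathcal L(y,u)=u_0\big(f_0(y)+r(y)-p_\star\big)+\sum_{s\ge1}u_sf_s(y).
$$

A *multiplier* is a vector $u\ge0$ with $u_0=1$ and $\mathcal L(\cdot,u)\ge0$ on $\operatorname{dom}r$. Let $\Lambda_T\in\mathbb R^{m+1}$ record the weight given to each function, so that $\Lambda_{T,s}=\sum_{k<T,\,s_k=s}\lambda_k$. The subgradient inequalities give

$$
M_T(y)\le\Lambda_{T,0}\,p_\star+\mathcal L(y,\Lambda_T)+\sum_{k<T}\lambda_k\langle\zeta_k,y-x_k\rangle\qquad(y\in\operatorname{dom}r). \tag{2.3}
$$

**The Stepsize Rule.** Choose any $D>0$. At iteration $k$, choose a normalizer $G_k>0$ before the sample is drawn. Put

$$
\underline W_k=\frac{(k+3)\log^2(k+3)}{D^2},\qquad W_0=\underline W_0,\qquad c_k=\frac{\mu_{s_k}}{G_k},
$$

and set

$$
w_k=\max\Big\{\frac{c_k+\sqrt{c_k^2+4W_k}}2,\ \sqrt{\underline W_{k+1}}\Big\},\quad
W_{k+1}=w_k^2,\quad \lambda_k=\frac{w_k}{G_k},\quad \alpha_k=\frac1{w_kG_k}. \tag{2.4}
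$$

The corresponding regularization is $b_k=w_k^2-c_kw_k-W_k\ge0$. The first term in the maximum tracks the model's curvature. The second is a safeguard, which we will show becomes inactive.

We use the following elementary properties:

$$
\begin{gathered}
W_k\ge\underline W_k,\qquad b_k>0\implies W_{k+1}=\underline W_{k+1},\qquad w_k\ge\sqrt{W_k}+c_k/2,\\
\underline W_k\le\underline W_{k+1}\le3\underline W_k,\qquad \sum_{k\ge1}1/\underline W_k\le D^2.
\end{gathered} \tag{2.5}
$$

Replacing $(G_k,D)$ by $(cG_k,cD)$ for a constant $c>0$ leaves the iterates unchanged and divides every $\lambda_k$ by $c^2$. Thus the normalizers need only be known up to a common factor.

### 2.1 Related Work

**Switching Subgradient Guarantees.** Lan and Zhou [3], Bayandina et al. [4], and Jia and Grimmer [5] obtain $O(1/T)$ primal rates when both the objective and the constraints are strongly convex. Savchuk et al. [6] study online and relatively strongly convex variants. Nesterov [7] recovers approximate multipliers from switching methods for convex problems. Our starting point is [2]. Theorem 3.1 and Lemma 3.5 below adapt its Theorem 3.1 and Lemma 3.3 to unequal moduli and added regularization.

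**Curvature of the Lagrangian.** The closest result is due to Zoll and Grimmer [8]. Their rates use multiplier-weighted smoothness and convexity constants, for a much wider range of smoothness classes than ours. Their method is deterministic, returns approximately feasible points, and takes the target accuracy and the aggregate constants as inputs. They note that searching for these constants costs logarithmic factors, and they leave avoiding that cost to future work. Our result avoids it for nonsmooth constrained problems with known individual moduli.

Lin and Deng [9] estimate the Lagrangian's modulus for smooth strongly convex constraints, given a lower bound on the objective's subgradients at the solution. The ConEx method of Boob, Deng and Lan [10] permits merely convex constraints. For a strongly convex objective, it attains $O(1/T)$ error and infeasibility when the constraint oracles are exact. Its bound [10, Theorem 2.1] contains a $T^{-1/2}$ term once constraint subgradients are noisy, even if the values are exact. Xu [11] obtains $O(\log T/T)$ with sampled constraints.

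**Adaptive and Normalized Stepsizes.** Using accumulated curvature together with added regularization is an idea of Bartlett, Hazan and Rakhlin [12]. Normalization goes back to Shor [13]. Grimmer [14] used it to obtain rates from local Lipschitz constants, and Levy [15] used it to adapt to smoothness in strongly convex problems. Equivalences between gradient steps and model minimization appear in [16, 17]. The quadratic recursion in (2.4) is familiar from accelerated methods [18]. The main new step here is to prove that the weights $\Lambda_T$ themselves supply the required curvature.

**Sharp Constants and Stopping Rules.** For $m=0$ and Lipschitz objectives, Zhu, Zhang and Xia [19] find the sharp primal constant $\pi^2/8$ for the projected subgradient method with harmonic stepsizes. We do not improve that constant. Our lower bound uses the resisting oracle of Nemirovski and Yudin [20], with a zero-chain construction in the spirit of [21]. Aolaritei et al. [22] give anytime-valid stopping rules for strongly convex stochastic gradient descent. Our rule handles functional constraints and uses a self-normalized inequality of the type in [23].

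### 2.2 Assumptions for our Convergence Theory

Write $\mu(u)=\sum_{s=0}^mu_s\mu_s$.

**Assumption A.** Every multiplier $u$ has $\mu(u)>0$.

**Assumption B.** Problem (1.1) has a minimizer $x_\star$, and some $x_{\rm SL}\in\operatorname{dom}r$ has $f_s(x_{\rm SL})<0$ for all $s\ge1$.

Under Assumption B a multiplier exists [24, Theorem 28.2]. Assumption A holds whenever $\mu_0>0$. It also holds if all constraints are strongly convex and $p_\star>\inf(f_0+r)$.

We measure objective values by a convex function $h$, paired with a vector field $n(\cdot)$. Either of two choices may be used.

**(a) The true objective.** If $X=\operatorname{dom}r$ and $r$ is subdifferentiable on $X$, take $h=f_0+r$ and a measurable selection $n(x)\in\partial r(x)$. This covers indicators, norms and their sums.

**(b) The linearized objective of [2].** For general $r$, fix a multiplier $u$ and take $n_\star\in\partial r(x_\star)$ with $-n_\star\in\partial(\sum_su_sf_s)(x_\star)$. Set $n(x)=n_\star$ and $h(x)=f_0(x)+r(x_\star)+\langle n_\star,x-x_\star\rangle$.

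In both cases, every feasible $x$ satisfies

$$
h(x)\ge p_\star,\qquad f_0(x)+r(y)\ge h(x)+\langle n(x),y-x\rangle\quad\text{for all }y. \tag{2.6}
$$

In case (b), the first inequality holds because $h+\sum_{s\ge1}u_sf_s$ is minimized at $x_\star$, with value $p_\star$. Let $\bar g_k=g_k+n(x_k)$ if $s_k=0$, and $\bar g_k=g_k$ otherwise.

**Assumption C.** There are $\kappa\ge1$, $\rho>0$, $L_0,\dots,L_m>0$ and a nondecreasing function $\Gamma:[0,\infty)\to(0,\infty)$ such that, for every $k$,

$$
\mathbb E_k\|\bar g_k\|^2\le\kappa^2G_k^2,\qquad G_k\le\Gamma(\|x_k-x_\star\|),
$$

$$
\|x_k-x_\star\|\le\rho\implies\mathbb E_k\|\bar g_k\|^2\le G_k^2\le L_{s_k}^2 .
$$

The function $\Gamma$ may grow arbitrarily fast, and the rule (2.4) uses none of $\kappa,\rho,L_s,\Gamma$. With exact subgradients and $n(\cdot)$ bounded on bounded sets, the choice $G_k=\|\bar g_k\|$ satisfies Assumption C for *all* finite convex $f_s$. (If $\bar g_k=0$, then $x_k$ is feasible with $h(x_k)=p_\star$, and we stop.) Remark 1 verifies Assumption C in the stochastic setting of [2].

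Write $L(u)=\sum_{s=0}^mu_sL_s$. For $\delta>0$, define the set of approximate multipliers

$$
U=\{u\ge0:\ u_0=1,\ \ \mathcal L(y,u)\ge-\delta\text{ for all }y\in\operatorname{dom}r\text{ with }\|y-x_\star\|\le\rho\}.
$$

Our bounds use the constants

$$
H=\max_{u\in U}\|u\|_1,\qquad\nu=\min_{u\in U}\mu(u),\qquad K=\max_{u\in U}L(u)\cdot\max_{u\in U}\frac{L(u)}{\mu(u)}. \tag{2.7}
$$

**Lemma 2.1.** *Under Assumptions A and B, $U$ is nonempty and compact, and $\nu>0$ for all sufficiently small $\delta$. As $\delta\downarrow0$, the constants (2.7) converge to their values with $U$ replaced by the set of multipliers. In particular, if the multiplier $u$ is unique, then $K\to L(u)^2/\mu(u)$.*

The proof is in Appendix A. Fix any $\delta$ with $\nu>0$, and a failure probability $\beta\in(0,1]$. Both are used only in the analysis. With $\mu_{\min}=\min_s\mu_s$, put

$$
R^2=\max\Big\{\rho^2,\frac{\|x_0-x_\star\|^2+2\kappa^2D^2}\beta\Big\},\qquad
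\epsilon_0=\frac{\min\{\delta,\nu\rho^2\}}{2H},
$$

$$
A_T=\frac1{\Gamma(R)}\sum_{k=1}^T\max\Big\{\sqrt{\underline W_k},\ \frac{k\mu_{\min}}{2\Gamma(R)}\Big\}.
$$

Since $\underline W_T/A_T\to0$, the following two delays are finite:

$$
T_0=\min\{t\in\mathbb N,\ t\ge1:\ 3R^2\underline W_T\le\epsilon_0A_T\text{ for all }T\ge t\},\qquad
T_1=(1+\kappa^2)T_0+8R^2\underline W_{T_0}. \tag{2.8}
$$

Suppressing logarithmic factors,

$$
T_0=\tilde O\Big(1+\min\Big\{\frac{R^4\Gamma(R)^2}{D^2\epsilon_0^2},\ \frac{R^2\Gamma(R)^2}{D^2\mu_{\min}\epsilon_0}\Big\}\Big),\qquad T_1=\tilde O\Big(\frac{R^2T_0}{D^2}\Big).
$$

## 3 Primal-Dual Equivalence and Convergence Analysis

We first identify the two methods, and then state and prove their guarantees.

**Theorem 3.1.** *Suppose $W_{k+1}=W_k+\lambda_k\mu_{s_k}+b_k$ and $\alpha_k=\lambda_k/W_{k+1}$, as holds for (2.4). Given the same oracle responses, (2.1) and (2.2) generate the same iterates, and*

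$$
\Phi_k(y)=\Phi_k(x_k)+\frac{W_k}2\|y-x_k\|^2. \tag{3.1}
$$

*Proof.* Identity (3.1) holds for $k=0$. If it holds for $k$, the function minimized in (2.2) equals

$$
\Phi_k(x_k)+\lambda_k\big(f_{s_k}(x_k)+\langle g_k,y-x_k\rangle+r_k(y)\big)+\frac{W_{k+1}}2\|y-x_k\|^2. \tag{3.2}
$$

Its minimizer is given by (2.1). Replacing $r_k$ by its linearization with slope $n_{k+1}$ preserves the minimizer and the minimum value. The resulting function is $\Phi_{k+1}$, a quadratic with Hessian $W_{k+1}I$. This proves (3.1) for $k+1$. ∎

### 3.1 Statement of Primal-Dual Convergence Guarantees

Once $\Lambda_{T,0}>0$, define

$$
\bar h_T=\frac{\sum_{k<T,\,s_k=0}\lambda_kh(x_k)}{\Lambda_{T,0}},\qquad
\texttt{primal-gap}_T=\bar h_T-p_\star,\qquad
\texttt{dual-gap}_T=p_\star-\frac{\inf M_T}{\Lambda_{T,0}}.
$$

With choice (b), these are the gaps used in [2]. With choice (a), their sum is computable. The output $\bar x_T$ is the average of the feasible iterates with the same weights. By convexity it is feasible, and $h(\bar x_T)\le\bar h_T$.

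The first result shows that the weights identify an approximate multiplier, and that the weight on the objective grows quadratically.

**Proposition 3.2.** *Under Assumptions A–C, run (2.1) with the rule (2.4). There is an event $\Omega$ of probability at least $1-\beta$ on which $\|x_k-x_\star\|\le R$ for all $k$ and, for all $T\ge T_0$,*

$$
\Lambda_{T,0}>0,\qquad\frac{\Lambda_T}{\Lambda_{T,0}}\in U,\qquad\|x_T-x_\star\|\le\rho,\qquad b_T=0,\qquad\Lambda_{T,0}\ge\frac{(T-T_0)^2}{4K}.
$$

Our main result is the following, where $z_+=\max\{z,0\}$.

**Theorem 3.3.** *Under Assumptions A–C, run (2.1) with the rule (2.4), and let $\Omega$ be the event of Proposition 3.2. For every $T>T_1$,*

$$
\mathbb E\Big[\mathbf 1_\Omega\big(\texttt{primal-gap}_T+\texttt{dual-gap}_T\big)_+\Big]\le\frac{2K}{T-T_1}, \tag{3.3}
$$

$$
\mathbb E\Big[\mathbf 1_\Omega\Big(\texttt{primal-gap}_T+\frac\nu2\|x_T-x_\star\|^2\Big)\Big]\le\frac{2K}{T-T_1}. \tag{3.4}
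$$

*In the deterministic case one may take $\beta=1$. The conclusions of Proposition 3.2 and both bounds then hold surely, without expectations or indicators.*

Some exceptional event is unavoidable under noise, since there may be a positive probability of seeing no feasible iterate by time $T$. The stochastic bound in [2] deals with this by multiplying the gaps by the random fraction $\Lambda_{T,0}/\|\Lambda_T\|_1$. Theorem 3.3 bounds the gaps themselves.

**Remark 1 (The setting of Grimmer and Li).** Suppose $\mu_s=\mu>0$ for all $s$. Suppose also that the growth condition of [2] holds along the iterates:

$$
\mathbb E_k\|\bar g_k\|^2\le\hat L_0^2+\hat L_1\delta_k .
$$

Here $\delta_k=h(x_k)-p_\star$ on objective steps, and $\delta_k=f_{s_k}(x_k)-f_{s_k}(x_\star)$ otherwise. Convexity gives $\delta_k\le(\mathbb E_k\|\bar g_k\|^2)^{1/2}\|x_k-x_\star\|$. Hence

$$
(\mathbb E_k\|\bar g_k\|^2)^{1/2}\le\hat L_0+\hat L_1\|x_k-x_\star\|.
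$$

Run the method with $G_k=1+\|x_k-x_0\|$, which requires neither constant. Let $R_0=\|x_0-x_\star\|$ and $0<\rho<1$. For the analysis, rescale $(G_k,D)$ by $c=(\hat L_0+\hat L_1\rho)/(1+R_0-\rho)$. Assumption C then holds with

$$
\kappa=(1+R_0)^2/\rho,\qquad L_s=c(1+R_0+\rho),\qquad\Gamma(t)=c(1+R_0+t).
$$

Since $\Gamma$ is affine, $T_1$ is polynomial in the parameters, and no exponential constant appears.

Let $H_\star$ be the largest $\ell_1$ norm of a multiplier. Taking $\rho$ and then $\delta$ small makes $K$ arbitrarily close to $H_\star\hat L_0^2/\mu$. Since $\nu\ge\mu$, adding (3.3) and (3.4) bounds the quantity in (1.2) with leading term $4H_\star\hat L_0^2/(\mu T)$.

The inequality $\mathcal L(x_{\rm SL},u)\ge0$ gives $H_\star\le1+\Delta_{\rm SL}/\tau_{\rm SL}$, so this leading term is never worse. The gain can be arbitrarily large. For $f_0=\frac12(x-1)^2$ and $f_1=\frac12(x^2-a^2)$ with $0<a<1$, we have $H_\star=1/a$, whereas the factor in (1.2) is at least $2(1-a)^2/a^2$. We have not optimized $T_1$, and (1.2) may be smaller for small $T$.

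**Remark 2 (Smooth problems).** The same rule gives linear convergence without knowledge of the smoothness constant. Let $m=0$, use exact subgradients with $G_k=\|\bar g_k\|$, and suppose the condition of Remark 1 holds with $\hat L_0=0$. Then $1/\alpha_k=\lambda_kG_k^2\le\hat L_1\lambda_k\delta_k$. By (3.7) below and Proposition 3.2, $\sum_{k<T}\lambda_k\delta_k\le T/2+O(1)$. The Cauchy–Schwarz inequality gives $\sum_{k<T}\alpha_k\ge2T/\hat L_1-O(1)$. Finally, $W_k\le(1-\mu\alpha_k)W_{k+1}$ and $\mu\Lambda_{T,0}=W_T-O(1)$. So (3.13) bounds the primal-dual gap by $O(Te^{-2\mu T/\hat L_1})$.

**Remark 3 (Problems without a Slater point).** Suppose $x_\star$ exists, Assumption A holds, and we know a number $P>\sum_{s\ge1}u_s$ for some multiplier $u$. One can then apply the method to the classical elastic reformulation

$$
\min_{x,\ t\ge0}\ f_0(x)+r(x)+Pt+\tfrac{\mu_0}2t^2\quad\text{subject to}\quad f_s(x)-t+\tfrac{\mu_s}2t^2\le0 .
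$$

It has minimizer $(x_\star,0)$ and Slater points $(x_\star,t)$ for small $t>0$. Its multipliers are multipliers of (1.1), so Assumptions A and B hold. Any feasible $\epsilon$-minimizer satisfies $f_0(x)+r(x)-p_\star\le\epsilon$ and $f_s(x)\le\epsilon/(P-\sum_{s\ge1}u_s)$.

With exact subgradients, (2.3) shows that $\inf M_T/\Lambda_{T,0}\le p_\star$. Under choice (a), the computable gap is therefore a valid stopping criterion, and it is at most $\epsilon$ once $T\ge T_1+2K/\epsilon$. With noise, the model's minimum may exceed $p_\star$. If $\kappa$ is known, this can be corrected. For $\beta'\in(0,1)$, define

$$
Q_T(y)=\frac12\sum_{k<T}\lambda_k^2\big(\|\bar g_k\|^2+\kappa^2G_k^2\big)\|y-x_k\|^2,
$$

$$
\underline p_T=\frac1{\Lambda_{T,0}}\sup_{j=1,2,\dots}\Big\{\inf_y\big(M_T(y)-2^{-j}Q_T(y)\big)-2^j\log\frac{j(j+1)}{\beta'}\Big\}.
$$

Each inner problem is a quadratic with Hessian a multiple of $I$, so it has a closed-form value.

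**Proposition 3.4.** *In the setting of Theorem 3.3, with probability at least $1-\beta'$, we have $\underline p_T\le p_\star$ simultaneously for all $T$ with $\Lambda_{T,0}>0$. Moreover, $(\bar h_T-\underline p_T)_+=O(\log\log T/T)$ in probability.*

The proof is in Appendix B.

### 3.2 Proof of Primal-Dual Convergence Guarantees

The argument rests on two lemmas. The first is a pathwise inequality for the model. The second controls its error terms without assuming any curvature. Define

$$
E_T=\sum_{k<T}\frac{\|\bar g_k\|^2}{2G_k^2},\qquad
S_T(y)=E_T+P_T(y)+\sum_{k<T}\lambda_k\langle\zeta_k,y-x_k\rangle,\qquad S_T=S_T(x_\star).
$$

**Lemma 3.5.** *For every $T\ge0$ and $y\in\operatorname{dom}r$,*

$$
\Phi_T(x_T)\ge\sum_{k<T,\,s_k=0}\lambda_kh(x_k)-E_T, \tag{3.5}
$$

$$
\sum_{k<T,\,s_k=0}\lambda_k\big(h(x_k)-p_\star\big)+\frac{W_T}2\|y-x_T\|^2\le\mathcal L(y,\Lambda_T)+S_T(y). \tag{3.6}
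$$

*Proof.* Let $d=x_{k+1}-x_k$. Put $h_k=h(x_k)$ if $s_k=0$, and $h_k=f_{s_k}(x_k)>0$ otherwise. Evaluating (3.2) at $x_{k+1}$ and using (2.6) gives

$$
\Phi_{k+1}(x_{k+1})-\Phi_k(x_k)\ge\lambda_kh_k+\lambda_k\langle\bar g_k,d\rangle+\frac{W_{k+1}}2\|d\|^2\ge\lambda_kh_k-\frac{\lambda_k^2\|\bar g_k\|^2}{2W_{k+1}}.
$$

We have $\lambda_k^2/W_{k+1}=1/G_k^2$ and $\Phi_0(x_0)=0$. Summing and dropping the positive constraint terms proves (3.5). Combining (3.5), (3.1) and (2.3) proves (3.6). ∎

Since $\mathcal L(x_\star,\Lambda_T)\le0$, it follows that

$$
S_T\ge\sum_{k<T,\,s_k=0}\lambda_k\big(h(x_k)-p_\star\big)+\frac{W_T}2\|x_T-x_\star\|^2, \tag{3.7}
$$

where both terms on the right are nonnegative. Now define

$$
Z_k=\sum_{i<k}\lambda_i\zeta_i,\qquad V_k=2S_k+\frac{\|Z_k\|^2}{W_k},\qquad\tau=\inf\{k:V_k>R^2\underline W_k\},\qquad\Omega=\{\tau=\infty\}.
$$

**Lemma 3.6.** *We have $\mathbb P(\Omega)\ge1-\beta$, and $\tau=\infty$ in the deterministic case. For every $k<\tau$, $\|x_k-x_\star\|\le R$.*

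*Proof.* The quantities $\lambda_k,b_k,W_{k+1}$ are determined before the $k$th sample. Thus, by (3.7),

$$
\mathbb E_kS_{k+1}=S_k+\frac{b_k}2\|x_k-x_\star\|^2+\frac{\mathbb E_k\|\bar g_k\|^2}{2G_k^2}\le\Big(1+\frac{b_k}{W_k}\Big)S_k+\frac{\kappa^2}2. \tag{3.8}
$$

If $b_k>0$, then $W_k+b_k\le W_{k+1}=\underline W_{k+1}$. Hence $1+b_k/W_k\le\underline W_{k+1}/\underline W_k$ in all cases.

Next, $\zeta_k=\bar g_k-\mathbb E_k\bar g_k$ has conditional second moment at most $\kappa^2G_k^2$. Since $W_{k+1}\ge W_k$,

$$
\mathbb E_k\frac{\|Z_{k+1}\|^2}{W_{k+1}}\le\frac{\|Z_k\|^2}{W_k}+\kappa^2.
$$

Together these give $\mathbb E_kV_{k+1}\le(\underline W_{k+1}/\underline W_k)V_k+2\kappa^2$. Therefore

$$
Y_k=\frac{V_k}{\underline W_k}+2\kappa^2\sum_{j>k}\frac1{\underline W_j}
$$

is a nonnegative supermartingale, with integrability following by induction. Its initial value is at most $\|x_0-x_\star\|^2+2\kappa^2D^2\le\beta R^2$.

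Ville's inequality, $\mathbb P(\sup_kY_k>a)\le Y_0/a$, gives $\mathbb P(\tau<\infty)\le\beta$. In the deterministic case $Y_k$ is nonincreasing, so $\tau=\infty$. Finally, (3.7) gives $\|x_k-x_\star\|^2\le V_k/W_k\le R^2$ for $k<\tau$. ∎

We also need the total regularization $B_k=W_0+\sum_{i<k}b_i$. It satisfies

$$
W_k=B_k+\mu(\Lambda_k),\qquad B_k\le\underline W_k. \tag{3.9}
$$

The inequality follows by induction: either $B_{k+1}=B_k$, or $b_k>0$ and $B_{k+1}\le W_{k+1}=\underline W_{k+1}$.

#### 3.2.1 Proof of Proposition 3.2

We prove the displayed conclusions for every $T$ with $T_0\le T<\tau$. Lemma 3.6 supplies the remaining claims.

*Step 1: the weights give a nearly nonnegative Lagrangian.* For $k<T$ we have $G_k\le\Gamma(R)$. By (2.5), $w_k\ge\max\{\sqrt{\underline W_{k+1}},\frac12\sum_{i\le k}c_i\}$. Hence $\|\Lambda_T\|_1\ge A_T$, and (2.8) gives

$$
3R^2\underline W_T\le\epsilon_0\|\Lambda_T\|_1. \tag{3.10}
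$$

Take $y\in\operatorname{dom}r$ with $\|y-x_\star\|\le\rho$. Every center in $P_T$ is within $2R$ of $y$, so $P_T(y)\le2R^2\underline W_T$ by (3.9). Young's inequality and (3.7) give

$$
\langle Z_T,y-x_\star\rangle\le\frac{\|Z_T\|^2}{W_T}+\frac{W_T}4\|y-x_\star\|^2\le\frac{\|Z_T\|^2}{W_T}+\frac{W_T}2\|y-x_T\|^2+S_T.
$$

Also $S_T(y)\le S_T+\langle Z_T,y-x_\star\rangle+P_T(y)$. Substituting these bounds in (3.6) yields

$$
\mathcal L(y,\Lambda_T)\ge-V_T-2R^2\underline W_T\ge-3R^2\underline W_T\ge-\epsilon_0\|\Lambda_T\|_1. \tag{3.11}
$$

*Step 2: the normalized weights lie in $U$.* We claim that $\|\Lambda_T\|_1\le2H\Lambda_{T,0}$. Suppose not, and let $u^\star$ be a multiplier. The function

$$
t\mapsto\|u^\star+t\Lambda_T\|_1-2H(1+t\Lambda_{T,0})
$$

is affine on $t\ge0$, is negative at zero, and has positive slope. So it vanishes at some $t>0$.

The vector $u=(u^\star+t\Lambda_T)/(1+t\Lambda_{T,0})$ then has $u_0=1$ and $\|u\|_1=2H$. Since $\mathcal L$ is linear in its second argument, (3.11) gives $\mathcal L(y,u)\ge-2H\epsilon_0\ge-\delta$ for every $y$ as above. Thus $u\in U$, contradicting the definition of $H$.

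The claim implies $\Lambda_{T,0}>0$. Dividing (3.11) by $\Lambda_{T,0}$ now shows that $\Lambda_T/\Lambda_{T,0}\in U$.

*Step 3: the iterates localize and the safeguard becomes inactive.* By Step 2, (3.9) and (3.10),

$$
W_T\ge\mu(\Lambda_T)\ge\frac\nu H\|\Lambda_T\|_1\ge\frac{6R^2}{\rho^2}\underline W_T\ge6\underline W_T. \tag{3.12}
$$

Hence $\|x_T-x_\star\|^2\le V_T/W_T\le\rho^2$. Moreover, $W_{T+1}\ge6\underline W_T>\underline W_{T+1}$, so $b_T=0$ by (2.5).

*Step 4: the weights grow quadratically.* Let $\bar L=\max_UL(u)$ and $\varrho=\max_UL(u)/\mu(u)$, so that $K=\bar L\varrho$. Put $J_T=\sum_{k=T_0}^{T-1}w_k$. By Step 3, each term satisfies $w_k=\lambda_kG_k\le\lambda_kL_{s_k}$. Thus $J_T\le L(\Lambda_T)$, and Step 2 gives

$$
J_T\le\bar L\Lambda_{T,0},\qquad J_T\le\varrho\,\mu(\Lambda_T)\le\varrho W_T=\varrho w_{T-1}^2 .
$$

For $T_0<T<\tau$, the second bound implies

$$
\sqrt{J_T}-\sqrt{J_{T-1}}\ge\frac{w_{T-1}}{2\sqrt{J_T}}\ge\frac1{2\sqrt\varrho}.
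$$

Summing from $J_{T_0}=0$ gives $J_T\ge(T-T_0)^2/(4\varrho)$. The first bound then gives $\Lambda_{T,0}\ge(T-T_0)^2/(4K)$. ∎

#### 3.2.2 Proof of Theorem 3.3

We first remove the regularization from the model. On $\Omega$, we have $B_T=B_{T_0}\le\underline W_{T_0}\le W_T/6$. Every center in $P_T$ is within $2R$ of $x_T$. Hence, for all $y$,

$$
P_T(y)\le B_T\big(\|y-x_T\|^2+4R^2\big).
$$

Since $M_T=\Phi_T-P_T$, equations (3.1) and (3.5) give

$$
M_T(y)\ge\Lambda_{T,0}\bar h_T-E_T-4R^2\underline W_{T_0}+\frac{W_T}3\|y-x_T\|^2. \tag{3.13}
$$

Write $t=T-T_0$ and $C=T_1-T_0=\kappa^2T_0+8R^2\underline W_{T_0}$, so that $t>C$. The increments of $E_k$ have conditional mean at most $\kappa^2/2$. For $T_0\le k<\tau$, Step 3 and Assumption C improve this to $1/2$. The event $\{k<\tau\}$ is determined before the $k$th sample, so

$$
\mathbb E[\mathbf 1_\Omega E_T]\le\mathbb E\,E_{T\wedge\tau}\le\frac{\kappa^2T_0+t}2.
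$$

Combine this with (3.13) and $\Lambda_{T,0}\ge t^2/(4K)$. The left side of (3.3) is at most

$$
\frac{2K(t+C)}{t^2}\le\frac{2K}{t-C}=\frac{2K}{T-T_1}.
$$

For (3.4), sum the equality in (3.8) up to $T\wedge\tau$. Step 3 gives $B_{T\wedge\tau}\le\underline W_{T_0}$, so

$$
\mathbb E\,S_{T\wedge\tau}=\mathbb E\big[E_{T\wedge\tau}+P_{T\wedge\tau}(x_\star)\big]\le\mathbb E\,E_{T\wedge\tau}+\frac{R^2\underline W_{T_0}}2. \tag{3.14}
$$

Since $S_k\ge0$, we obtain $\mathbb E[\mathbf 1_\Omega S_T]\le(t+C)/2$. On $\Omega$ we have $W_T\ge\nu\Lambda_{T,0}$, and (3.7) gives

$$
\texttt{primal-gap}_T+\frac\nu2\|x_T-x_\star\|^2\le\frac{S_T}{\Lambda_{T,0}}.
$$

The same calculation as before proves (3.4). The deterministic statement follows because $\tau=\infty$ in that case. ∎

## 4 Matching Lower Bounds

The lower bound allows a stronger oracle than our method uses: each query returns the value and a subgradient of *every* $f_s$. It also allows infeasible outputs, whose violations are charged at the multiplier.

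**Theorem 4.1.** *Fix $m\ge0$, numbers $L_s>0$ and $\mu_s\ge0$, and a vector $u\ge0$ with $u_0=1$ and $\mu(u)>0$. For each $\gamma\in(0,1)$ there are $\rho,\delta>0$ and $\bar T<\infty$ with the following property. For every $T\ge\bar T$ and every deterministic method making $T$ queries, there is an instance of (1.1) with $r=0$, in dimension $2T+2+m$, such that:*

1. *The vector $u$ is the unique multiplier. Assumptions A–C hold with the given $\mu_s,L_s,\rho$ and with $G_k=\|g_k\|$. For $x_0=0$ and $D=\kappa=\beta=1$,*
$$
K\le(1+\gamma)\frac{L(u)^2}{\mu(u)},\qquad T_1\le\bar T.
$$
2. *The method's output $\hat x$ satisfies*
$$
f_0(\hat x)-p_\star+\sum_{s\ge1}u_s\big(f_s(\hat x)\big)_+\ge(1-\gamma)\frac{L(u)^2}{\mu(u)T}.
$$

Because $\bar T$ is independent of $T$, Theorem 3.3 applies uniformly to these instances. The two bounds differ asymptotically by a factor of two, which we do not close.

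*Proof.* **The instance.** Let $N=T+1$ and $\ell_s=(1-\gamma/4)L_s$. Write $\ell=\sum_su_s\ell_s$ and $\bar\mu=\mu(u)$. Define $a_1=N^{-1/2}$ and $a_{i+1}=a_i-a_i^2$. Since $1/a_{i+1}=1/a_i+1/(1-a_i)$,

$$
\frac1{a_{N+1}}\le\sqrt N+\frac N{1-N^{-1/2}}=(1+o(1))T. \tag{4.1}
$$

For orthonormal $e_1,\dots,e_N\in\mathbb R^{2N}$, set $p_i=\sum_{j<i}a_je_j$. Then $\|p_i\|^2=a_1-a_i$. Define

$$
\varphi(y)=\max_{i\le N}\langle e_i+p_i,y\rangle,\qquad\psi(y)=\ell\varphi(y)+\frac{\bar\mu}2\|y\|^2,\qquad y_\star=\operatorname{argmin}\psi .
$$

Averaging the linear pieces gives $\varphi(y)\ge-2N^{-1/4}\|y\|$. Since $\psi(y_\star)\le0$, it follows that $\|y_\star\|\le4\ell N^{-1/4}/\bar\mu$.

Let $d_0=(u_1,\dots,u_m)$. For $s\ge1$, let $d_s$ be the negative of the $s$th unit vector in $\mathbb R^m$. Choose $\eta,\rho>0$, independently of $T$, with $\eta\|d_s\|+\mu_s\rho<L_s-\ell_s$ for all $s$. For $x=(y,z)\in\mathbb R^{2N}\times\mathbb R^m$, set

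$$
f_s(y,z)=\ell_s\big(\varphi(y)-\varphi(y_\star)\big)+\frac{\mu_s}2\big(\|y\|^2+\|z\|^2-\|y_\star\|^2\big)+\eta\langle d_s,z\rangle .
$$

**Its parameters.** Each $f_s$ is $\mu_s$-strongly convex and vanishes at $x_\star=(y_\star,0)$. Also

$$
\sum_{s=0}^mu_sf_s(y,z)=\psi(y)-\psi(y_\star)+\frac{\bar\mu}2\|z\|^2\ge0. \tag{4.2}
$$

So $x_\star$ is optimal, $p_\star=0$, and $u$ is a multiplier. The point $(y_\star,t\mathbf 1)$ is strictly feasible for small $t>0$.

Every subgradient of $f_s$ at $x$ has norm at most

$$
\ell_s(1+N^{-1/4})+\mu_s\|y_\star\|+\eta\|d_s\|+\mu_s\|x-x_\star\|.
$$

For large $N$, this is at most $L_s+\mu_s(\|x-x_\star\|-\rho)$. Thus Assumption C holds with $\Gamma(t)=\max_s(L_s+\mu_st)$.

Now take $\delta\le\rho^2$ and $v\in U$ with $v\ne u$. Test the definition of $U$ at $(y_\star,z)$, where $z$ has length $\sqrt\delta$ and points along $(v_s-u_s)_{s\ge1}$. This gives

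$$
\eta\|v-u\|\le\sqrt\delta\,\big(1+\mu(v)/2\big).
$$

Since $\mu(\cdot)$ is linear, $\|v-u\|=O(\sqrt\delta)$ as $\delta\to0$, uniformly in $T$. Hence $u$ is the only multiplier. Moreover, a sufficiently small fixed $\delta$ gives the required bound on $K$, together with $H\le2\|u\|_1$ and $\nu\ge\bar\mu/2$. Thus $\epsilon_0$ is bounded below and $R$ is bounded above, independently of $T$. By (2.8), $T_1$ is bounded as well. This proves part 1.

**The resisting oracle.** The numbers $\varphi(y_\star)$ and $\|y_\star\|$ do not depend on the choice of orthonormal family, so they are fixed in advance. Let $y_1,\dots,y_T$ be the $y$-components of the queries, and let $y_N$ be that of the output. After seeing $y_k$, choose a unit vector $e_k$ orthogonal to $y_1,\dots,y_k$ and to $e_1,\dots,e_{k-1}$.

For every $i\ge k$, we then have $\langle e_i+p_i,y_k\rangle=\langle p_k,y_k\rangle$. So the first maximizing index in $\varphi(y_k)$ is at most $k$. Answering with that piece uses only $e_1,\dots,e_k$, and the answer is consistent with the final instance.

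At the output, $\varphi(y_N)\ge\langle p_N,y_N\rangle$. Therefore

$$
\psi(y_N)\ge-\frac{\ell^2}{2\bar\mu}\|p_N\|^2=-\frac{\ell^2}{2\bar\mu}(a_1-a_N).
$$

On the other hand, $\langle e_i+p_i,p_{N+1}\rangle=a_i+\|p_i\|^2=a_1$ for every $i$. Hence

$$
\psi(y_\star)\le\psi\Big(-\frac\ell{\bar\mu}p_{N+1}\Big)=-\frac{\ell^2}{2\bar\mu}(a_1+a_{N+1}).
$$

Subtracting gives $\psi(y_N)-\psi(y_\star)\ge\ell^2a_{N+1}/\bar\mu$. By (4.2), the quantity in part 2 is at least this large. Finally, (4.1) and $\ell^2\ge(1-\gamma/2)L(u)^2$ prove part 2 for all sufficiently large $T$. ∎

## A Deferred Proof of Lemma 2.1

The set $U$ is closed and contains every multiplier. For small $t>0$, the point $y=x_\star+t(x_{\rm SL}-x_\star)$ is strictly feasible, lies in $\operatorname{dom}r$, and is within $\rho$ of $x_\star$. The inequality $\mathcal L(y,u)\ge-\delta$ then bounds $\|u\|_1$. So $U$ is compact.

Suppose $u$ belongs to $U$ for every $\delta>0$. Then $\mathcal L(\cdot,u)\ge0$ near $x_\star$, while $\mathcal L(x_\star,u)\le0$. Thus $x_\star$ is a local, and hence global, minimizer of this convex function, with value zero. So $u$ is a multiplier.

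The sets $U$ therefore form a nested family of compact sets whose intersection is the multiplier set. They eventually lie in any given neighborhood of that set. Assumption A and continuity give the remaining claims. ∎

## B Deferred Proof of Proposition 3.4

*Validity.* For every real $z$, we have $e^{z-z^2/2}\le1+z+z^2/2$. For $z\ge0$ this follows from $z-z^2/2\le\log(1+z)$, and for $z\le0$ from $e^z\le1+z+z^2/2$.

Let $\chi_k=\lambda_k\langle\bar g_k,x_\star-x_k\rangle$ and $N_T=\sum_{k<T}(\chi_k-\mathbb E_k\chi_k)$. For $\theta>0$,

$$
\mathbb E_k\exp\big(\theta\chi_k-\theta^2\chi_k^2/2\big)\le\exp\big(\theta\mathbb E_k\chi_k+\theta^2\mathbb E_k\chi_k^2/2\big).
$$

Also $\frac12(\chi_k^2+\mathbb E_k\chi_k^2)\le Q_{k+1}(x_\star)-Q_k(x_\star)$. Hence $\exp(\theta N_T-\theta^2Q_T(x_\star))$ is a supermartingale starting at one.

Apply Ville's inequality with $\theta=2^{-j}$ and take a union bound over $j$. With probability at least $1-\beta'$,

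$$
N_T\le2^{-j}Q_T(x_\star)+2^j\log\frac{j(j+1)}{\beta'}\qquad\text{for all }T\text{ and }j.
$$

By (2.3), $M_T(x_\star)\le\Lambda_{T,0}p_\star+N_T$. This proves $\underline p_T\le p_\star$.

*Size.* Since $\beta$ is arbitrary, it suffices to work on $\Omega$. Put $\sigma=2E_T+\kappa^2T\ge T$, and choose $j$ with $6\sigma\le2^j<12\sigma$. Using $\lambda_k^2G_k^2=W_{k+1}\le W_T$ and (3.7),

$$
Q_T(y)\le2Q_T(x_\star)+\sigma W_T\|y-x_\star\|^2\le2Q_T(x_\star)+2\sigma W_T\|y-x_T\|^2+4\sigma S_T.
$$

Together with (3.13), this gives

$$
\Lambda_{T,0}(\bar h_T-\underline p_T)\le E_T+4R^2\underline W_{T_0}+S_T+\frac{Q_T(x_\star)}{3T}+12\sigma\log\frac{j(j+1)}{\beta'}. \tag{B.1}
$$

It remains to bound $Q_T(x_\star)$. On either type of step, strong convexity and (2.6) give

$$
\frac{\mu_{s_k}}2\|x_k-x_\star\|^2\le\langle\mathbb E_k\bar g_k,x_k-x_\star\rangle .
$$

Therefore $c_k\|x_k-x_\star\|\le2\kappa$. By (2.4) and (2.5), $w_k\le\sqrt{3W_k}+c_k$. With (3.7), these imply

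$$
W_{k+1}\|x_k-x_\star\|^2\le12S_k+8\kappa^2.
$$

The $k$th increment of $Q_T(x_\star)$ thus has conditional mean at most $\kappa^2(12S_k+8\kappa^2)$. Inequality (3.14) holds at every time, so $\mathbb E\,S_{k\wedge\tau}=O(k+1)$. Consequently $\mathbb E[\mathbf 1_\Omega Q_T(x_\star)]=O(T^2)$.

By Markov's inequality, on $\Omega$ the quantities $E_T$, $S_T$, $\sigma$ and $Q_T(x_\star)/T$ are all $O(T)$ in probability. So the right side of (B.1) is $O(T\log\log T)$ in probability. Dividing by $\Lambda_{T,0}\ge(T-T_0)^2/(4K)$ completes the proof. ∎
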